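# Sharp Conditions on the Followers for Existence in Quasi-Potential Stackelberg v/s Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni and Shanbhag showed that optimistic leaders with quasi-potential objectives have an equilibrium even when the followers have many. We study how far this extends beyond optimism. We fix convex compact strategy sets and a follower solution map with nonempty values and compact graph, and ask whether every quasi-potential game built on them has a pure equilibrium. If two leaders weigh the best and worst follower equilibria differently, this holds exactly when the map is single-valued. If all leaders are pessimistic and the map is semialgebraic, it holds for all continuous objectives exactly when the map is continuous. For pessimistic leaders with Lipschitz objectives, continuity is no longer necessary, and we determine how large the discontinuity set of a semialgebraic map can be. Its least possible codimension is three for three or more leaders, and four for two leaders with at least two variables each. In all other cases the set must be empty.

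## I. Introduction

In sequential markets and communication networks, several leaders often act before a common group of followers. If the followers have more than one equilibrium, each leader must decide which one to plan for. This paper concerns the effect of that decision on the existence of an equilibrium among the leaders.

Let $\mathcal N=\{1,\dots,N\}$ be the set of leaders. Leader $i$ chooses $x_i$ in a convex compact set $X_i\subset\mathbb R^{m_i}$ with nonempty interior, where $m_i\ge1$. Put $X=\prod_iX_i$ and $n=\sum_im_i$, and write $x^{-i}\in X^{-i}$ for the choices of the other leaders. The follower equilibria at $x$ form a set $\mathcal S(x)\subset\mathbb R^p$, typically the solution set of a variational inequality. **Throughout, $\mathcal S$ has nonempty values and its graph $\Gamma$ is compact.**

Following [1], the game is *quasi-potential* if leader $i$ has cost $\phi_i(x)+h(x,y)$, where $h$ is common to all leaders and the $\phi_i$ have an exact potential $\pi$. Since $\phi_i-\pi$ does not depend on $x_i$, all incentives are determined by $H=\pi+h$. We call $H$ the *objective* and assume that it is continuous. Every continuous $H$ arises this way, by taking $\phi_i=0$. Define

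$$F^-(x)=\min_{y\in\mathcal S(x)}H(x,y),\qquad F^+(x)=\max_{y\in\mathcal S(x)}H(x,y).$$

Leader $i$ has a weight $\alpha_i\in[0,1]$ and solves

$$\mathrm L_i(x^{-i}):\qquad \min_{x_i\in X_i}F_i(x),\qquad F_i=(1-\alpha_i)F^-+\alpha_iF^+ .$$

The leader is *optimistic* if $\alpha_i=0$ and *pessimistic* if $\alpha_i=1$. Intermediate weights give the strong-weak model of [2].

**Definition 1.1 (Equilibrium).** A profile $x\in X$ is an *$\varepsilon$-equilibrium* if $F_i(x)\le F_i(x_i',x^{-i})+\varepsilon$ for all $i$ and all $x_i'\in X_i$. It is an *equilibrium* if this holds with $\varepsilon=0$.

**Definition 1.2 (Guarantee).** Fix the weights. The map $\mathcal S$ *guarantees equilibria* for a class of objectives if every $H$ in the class gives a game with an equilibrium. It *guarantees approximate equilibria* if every such game has an $\varepsilon$-equilibrium for each $\varepsilon>0$.

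Without quasi-potential structure, even a single-valued follower can preclude equilibrium [3]. With it, Kulkarni and Shanbhag [1] proved that every $\mathcal S$ guarantees equilibria when all leaders are optimistic. When all are pessimistic, they proved that any solution of

$$\mathrm P^{\rm pes}:\qquad \min_{x\in X}F^+(x)$$

is an equilibrium. They also suggested that problems of this type need strong continuity properties to be solvable.

For one pessimistic leader, continuity of $\mathcal S$ is a classical sufficient condition, and examples without a solution are well known [4], [5]. For several pessimistic leaders, Lignola and Morgan develop approximate and viscosity solutions, first for weighted potential games [6] and recently for several followers [7]. We know of no earlier result that identifies the follower maps for which exact equilibria are guaranteed. Converse questions of this kind have been answered for cost-sharing rules [8] and resource costs [9].

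Our contributions are the following.

**(1) Leaders with different attitudes.** If the weights are not all equal, $\mathcal S$ guarantees equilibria if and only if it is single-valued (Theorem 3.3). Any disagreement among the leaders thus brings back the assumption that [1] removed. For a mixture of optimists and pessimists, we also characterize the guarantee of approximate equilibria (Theorem 3.4).

**(2) Pessimistic leaders, continuous objectives.** A semialgebraic $\mathcal S$ guarantees equilibria if and only if it is continuous (Theorem 3.5). In this setting no method covers more follower maps than $\mathrm P^{\rm pes}$ does.

**(3) Pessimistic leaders, Lipschitz objectives.** Here one can go further. We construct discontinuous semialgebraic maps that guarantee equilibria, although $\mathrm P^{\rm pes}$ is unsolvable for every strictly increasing objective. Their discontinuity sets have the largest possible dimension (Theorem 3.9).

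Section II gives examples and tools, Section III contains the results, and Section IV concludes.

## II. Follower maps: examples and background

### A. Examples of follower maps

*a) Proportional sharing.* In a standard model of congestion control [10], $N\ge2$ users submit bids $x_i\in[0,1]$, and a network manager divides capacity in proportion to the bids. Equivalently, the manager minimizes $|(\sum_kx_k)y-x|^2$ over the unit simplex. The solution is unique except at $x=0$, where every division is optimal.

*b) Purchase from the cheaper supplier.* Two leaders post prices in $[0,1]$, and a buyer minimizes $(x_1-x_2)y$ over $y\in[0,1]$. The solution is unique except when the prices tie.

### B. Tools

Topological terms are relative to $X$ or $X^{-i}$. *Smooth* means $C^\infty$, and *Lipschitz* means Lipschitz on bounded sets. When a leader $i$ is fixed, we write $x=(x_i,w)$ with $w=x^{-i}$.

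Since $\Gamma$ is compact, $F^+$ and $\operatorname{diam}\mathcal S(\cdot)$ are upper semicontinuous. For closed $V$, the set $\{x:\mathcal S(x)\cap V=\emptyset\}$ is open. The map $\mathcal S$ is discontinuous at $\bar x$, in the Hausdorff metric, exactly when

$$\operatorname{dist}(\bar y,\mathcal S(x^k))\ge c\quad\text{for some }\bar y\in\mathcal S(\bar x),\ c>0\text{ and }x^k\to\bar x.\tag{1}$$

We call $\mathcal S$ *separately continuous* if $\mathcal S(\cdot,x^{-i})$ is continuous for all $i$ and $x^{-i}$.

By a theorem of Whitney, every closed set is the zero set of a smooth function $\omega:\mathbb R^n\to[0,1]$. Note that $\nabla\omega=0$ on that set.

Several of our objectives have the form

$$H(x,y)=A(x)+\chi(x,y)\,\bigl(T(x)-A(x)\bigr),\qquad A\le T\text{ on }X,\quad 0\le\chi\le1.\tag{2}$$

Then $A\le F_i\le T$ for all $i$. If $\chi(x,\cdot)$ vanishes on $\mathcal S(x)$, then every $F_i(x)$ equals $A(x)$. If it equals $1$ somewhere on $\mathcal S(x)$, then $F^+(x)=T(x)$.

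The map $\mathcal S$ is *semialgebraic* if $\Gamma$ is a finite union of sets defined by polynomial equations and inequalities. This holds whenever $X$ and the follower problems have polynomial data. We use the basic properties of such sets [11], [12]: closure under first-order definitions, finite partitions into $C^1$ manifolds, semialgebraic choice, and the fibre dimension formula. Dimension agrees with Hausdorff dimension, and a negative bound on it means that the set is empty. We also use three specific facts.

- **(S1)** A nonempty semialgebraic set $E$ satisfies $\dim(\operatorname{cl}E\setminus E)<\dim E$.
- **(S2)** A semialgebraic set has finitely many components, each connected by semialgebraic paths. A semialgebraic function of one variable is $C^1$ outside a finite set. If such a function $f$ is bounded on $(0,r_0)$, then $f(r)-f(0^+)=o(r^\theta)$ for some rational $\theta\in(0,1)$.
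- **(S3)** (Efroymson [11, §8.8].) If $g$ and $\epsilon>0$ are continuous semialgebraic functions on an open semialgebraic subset of $\mathbb R^n$, there is a smooth semialgebraic $f$ on that set with $|f-g|<\epsilon$.

## III. Follower maps that guarantee equilibria

Section III-A treats unequal weights, and Sections III-B and III-C treat pessimistic leaders. Section III-D returns to the examples.

### A. Leaders with different attitudes

We begin with a necessary condition that applies unless every leader is optimistic.

**Proposition 3.1.** Suppose $\alpha_j>0$ for some $j$. If $\mathcal S$ guarantees equilibria for smooth objectives, then it is separately continuous.

*Proof.* Suppose $\mathcal S(\cdot,\bar w)$ is discontinuous at $\bar x_i$, and put $\bar x=(\bar x_i,\bar w)$. By (1), there are a closed ball $V$ centred at some $\bar y\in\mathcal S(\bar x)$ and points $a_k\to\bar x_i$ with $\mathcal S(a_k,\bar w)\cap V=\emptyset$. Choose $r_k\downarrow0$ such that $\mathcal S(a_k,w)$ misses $V$ whenever $|w-\bar w|\le r_k$. Let $\Sigma\subset X$ consist of

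- the point $\bar x$;
- the points $(a_k,w)$ with $r_{k+1}\le|w-\bar w|\le r_k$, for $k\ge1$;
- the points $(a_1,w)$ with $|w-\bar w|\ge r_1$.

This set is compact and contains a point above every $w$. Its only point above $\bar w$ is $\bar x$. (If $N=1$, then $w$ is absent and $\Sigma=\{\bar x\}$.)

Let $\omega$ be a Whitney function for $\Sigma$. Let $\chi$ be smooth, with $\chi(\bar x,\bar y)=1$, and zero unless $|w-\bar w|\le r_1$ and $y\in V$. Pick $\hat x_j\in X_j\setminus\{\bar x_j\}$, and define $H$ by (2) with

$$A=|w-\bar w|^2+\omega(x),\qquad T=M+K|x_j-\hat x_j|^2.$$

Here $M=\max_XA$, and $K>0$ is so large that $\alpha_jT(\bar x)>M$. All leaders' costs equal $A$ near each point of $\Sigma\setminus\{\bar x\}$, and at each $(a_k,\bar w)$.

Let $x=(x_i,w)$ be an equilibrium. Suppose $w\ne\bar w$. Leader $i$ can obtain $|w-\bar w|^2$ by moving into $\Sigma$. Since $F_i\ge A$, it follows that $x\in\Sigma$, so $\nabla\omega(x)=0$. A leader $l\ne i$ with $x_l\ne\bar x_l$ then gains by a small step towards $\bar x_l$, a contradiction.

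Thus $w=\bar w$. Since $F_i(a_k,\bar w)\to0$, we get $\omega(x)=0$, and so $x=\bar x$. But

$$F_j(\bar x)\ge\alpha_jT(\bar x)>M=T(\hat x_j,\bar x^{-j})\ge F_j(\hat x_j,\bar x^{-j}).$$

Hence there is no equilibrium. ∎

**Lemma 3.2.** Suppose $\alpha_1\ne\alpha_2$ and $\mathcal S$ is multi-valued at every point of a nonempty open set. Then some smooth objective has no $1$-equilibrium.

*Proof.* For disjoint closed balls $V,V'$ with rational centres and radii, the set of $x$ for which $\mathcal S(x)$ meets both is closed. By Baire's theorem, one such set contains a nonempty open product $O=\prod_kO_k$. Choose a smooth $\chi(y)\in[0,1]$ equal to $0$ on $V$ and to $1$ on $V'$. For each $k$, choose a smooth function $\xi_k(x_k)$ and nonempty open sets $O_k^\pm\subset O_k$ on which $\xi_k=\pm1$. Fix points $a_k^\pm\in O_k^\pm$.

Since $\alpha_1\ne\alpha_2$, we can solve

$$(1-\alpha_1)A+\alpha_1T=\xi_1\xi_2,\qquad(1-\alpha_2)A+\alpha_2T=-\xi_1\xi_2$$

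for $A$ and $T$. Add a constant to $T$ so that $T\ge A$ on $X$, and let $H_0$ be given by (2). On $O$, the costs of leaders 1 and 2 are then $\xi_1\xi_2$ and $-\xi_1\xi_2$, up to constants.

Let $M=\max_\Gamma|H_0|$ and $H=H_0+\sum_kP_k(x_k)$. Here $P_k\ge0$ is smooth, vanishes at $a_k^\pm$, and is at least $2M+2$ outside $O_k^+\cup O_k^-$. A leader outside $O_k^+\cup O_k^-$ gains at least $2$ by moving to $a_k^+$. If there is no such leader, then leader 1 or leader 2 gains at least $2$ by moving to the point $a_k^\pm$ of the opposite sign. ∎

**Theorem 3.3 (Unequal weights).** Suppose the weights are not all equal. The following are equivalent:

1. $\mathcal S$ is single-valued.
2. $\mathcal S$ guarantees equilibria for continuous objectives.
3. $\mathcal S$ guarantees equilibria for smooth objectives.

*Proof.* If $\mathcal S$ is single-valued, all $F_i$ equal one continuous function, and its minimizers are equilibria. Thus 1 implies 2, and 2 implies 3.

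Assume 3. The function $\delta=\operatorname{diam}\mathcal S$ is upper semicontinuous, and it is separately continuous by Proposition 3.1. Suppose $\delta(\bar x)>0$. We use a classical category argument (cf. [13]) to show, for $k=0,\dots,N$, that $\delta\ge2^{-k}\delta(\bar x)$ on a set

$$O_1\times\dots\times O_k\times\{(\bar x_{k+1},\dots,\bar x_N)\}$$

with all $O_l$ nonempty and open.

The case $k=0$ is trivial. Given the case $k$, let $C_l$ be the set of $q\in O_1\times\dots\times O_k$ such that

$$\delta(q,x_{k+1},\bar x_{k+2},\dots,\bar x_N)\ge2^{-k-1}\delta(\bar x)\quad\text{whenever }|x_{k+1}-\bar x_{k+1}|<1/l.$$

These sets are relatively closed by upper semicontinuity, and they cover the product by separate continuity. One of them therefore contains a nonempty open product, which gives the case $k+1$.

For $k=N$, Lemma 3.2 contradicts 3. ∎

Approximate equilibria tolerate some multiplicity. Let $\Gamma_0$ be the closure of $\{(x,y):\mathcal S(x)=\{y\}\}$, and let $R_i$ be the projection of $\Gamma\setminus\Gamma_0$ to $X^{-i}$. Thus $R_i$ consists of the rival profiles against which leader $i$ can reach a follower equilibrium that is not a limit of unique ones.

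**Theorem 3.4 (Approximate equilibria).** Suppose every leader is optimistic or pessimistic, and both types occur. Then $\mathcal S$ guarantees approximate equilibria if and only if $R_i$ has empty interior for every optimistic leader $i$. This holds for continuous objectives and for smooth objectives.

*Proof.* *Sufficiency.* Let $H$ be continuous and $\mu=\inf_XF^+$. By continuity, $H\ge\mu$ on $\Gamma_0$. For an optimist $i$, the set $R_i$ is a countable union of compact nowhere dense sets. By Baire's theorem, the nonempty open set $\{F^+<\mu+\varepsilon\}$ contains an $x$ with $x^{-i}\notin R_i$ for every optimist $i$. Every leader pays less than $\mu+\varepsilon$ at $x$, and at least $\mu$ after any deviation.

*Necessity.* Suppose the guarantee holds for smooth objectives, and $R_i$ has an interior point for some optimist $i$. By Lemma 3.2, $\mathcal S$ is single-valued on a dense set, so $\Gamma_0$ projects onto $X$. Put

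$$\Delta=\tfrac12\min_k\operatorname{diam}X_k,\qquad\eta=\Delta^2/(48\operatorname{diam}X).$$

Cover $\Gamma\setminus\Gamma_0$ by countably many closed balls whose concentric doubles miss $\Gamma_0$ and have diameter at most $\eta$. By Baire's theorem, for one such ball $B$ the projection of $B\cap\Gamma$ to $X^{-i}$ has an interior point $\bar w$. Take $(\bar x,\bar y)\in B\cap\Gamma$ with $\bar x^{-i}=\bar w$.

Let $j$ be a pessimist. For $k=i,j$, choose a unit vector $e_k$ with $\bar x_k+\Delta e_k\in X_k$. Put $\hat x=(\bar x_i+\Delta e_i,\bar w)$ and

$$\pi(x)=|x-\hat x|^2+\langle x_i-\hat x_i,e_i\rangle\langle x_j-\hat x_j,e_j\rangle .$$

This quadratic is strictly convex, has minimum $0$ at $\hat x$, and has Lipschitz constant at most $3\operatorname{diam}X$ on $X$. Let $\chi\in[0,1]$ be smooth, equal to $1$ on $B$ and to $0$ outside its double. Take

$$H=\pi-(1+\max\nolimits_X\pi)\chi.$$

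Then $F^+=\pi$, since $\Gamma_0$ projects onto $X$. Also $F^-\le\pi$, with equality when $|x-\bar x|>\eta$.

At $\bar x$, leader $j$ gains $\Delta^2/4$ by moving to $\bar x_j+\Delta e_j/2$. By the choice of $\eta$, the same move gains at least $\Delta^2/8$ whenever $|x-\bar x|\le\eta$. So for small $\varepsilon$, all costs equal $\pi$ at any $\varepsilon$-equilibrium. That profile is then also an $\varepsilon$-equilibrium of the game with common cost $\pi$.

By convexity and the first-order conditions, the only equilibrium of the latter game is $\hat x$. By compactness, its $\varepsilon$-equilibria approach $\hat x$ as $\varepsilon\to0$. But once $x^{-i}$ is close to $\bar w$, leader $i$ can reach $B\cap\Gamma$ and lower its cost from $\pi(x)\ge0$ to at most $-1$. Hence there is no $\varepsilon$-equilibrium for small $\varepsilon$. ∎

### B. Pessimistic leaders with continuous objectives

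**In Sections III-B and III-C all leaders are pessimistic.** To rule out equilibria, it is not enough to make $\mathrm P^{\rm pes}$ unsolvable. We must also remove every point that is minimal in each leader's variables separately, and kinks of $\mathcal S$ create many such points. The next proof cancels these kinks with a term that depends only on $x$.

**Theorem 3.5 (Continuous objectives).** For semialgebraic $\mathcal S$, the following are equivalent:

1. $\mathcal S$ is continuous.
2. $\mathrm P^{\rm pes}$ has a solution for every continuous objective.
3. $\mathcal S$ guarantees equilibria for continuous objectives.

*Proof.* Berge's theorem shows that 1 implies 2, and 2 implies 3 by [1]. Suppose $\mathcal S$ is discontinuous. We construct a continuous objective with no equilibrium.

*Step 1: choice of a discontinuity.* By (1), for a suitable $Q(y)=-|y-\bar y|^2$ the function $g(x)=\max_{y\in\mathcal S(x)}Q(y)$ has a nonempty discontinuity set $E$. This function is bounded, semialgebraic and upper semicontinuous. By (S1), applied to the graph of $g|_E$, the restriction $g|_E$ is continuous at some $\bar x\in E$. After an increasing affine change of $Q$, we have

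$$\liminf_{x\to\bar x}g(x)=0,\qquad g(\bar x)=4 .$$

Put $\rho(x)=|x-\bar x|^2$, and choose $r_0>0$ with $g>3$ on $E\cap\{\rho<r_0\}$. Then $g$ is continuous on the open set $W=\{\rho<r_0,\ g<3\}$, and $\bar x\notin W$.

*Step 2: smoothing.* There is a smooth semialgebraic $f$, defined on a neighbourhood of $W$ in $\mathbb R^n$, with

$$|f-g|\le\min\{1,\operatorname{dist}(\cdot,X\setminus W)\}\quad\text{on }W.$$

To obtain it, compose $g$ and this error bound with the metric projection onto $X$, and apply (S3) on the preimage of $W$. Let $e=f-g$ on $W$ and $e=0$ on $X\setminus W$. The error bound makes $e$ continuous on $X$.

*Step 3: critical points near $\bar x$.* Partition each $X_i$ into finitely many semialgebraic $C^1$ manifolds, and call their products strata. For $x\in W$ and $\nu\in\mathbb R$, consider the condition

$$df(x)+\nu\,d\rho(x)=0\quad\text{on the tangent space of the stratum containing }x.\tag{3}$$

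We claim that there are $\theta\in(0,1)$ and $r_1\in(0,r_0]$ such that (3) has no solution with

$$\rho(x)<r_1,\qquad\nu\ge\theta\rho(x)^{\theta-1}.\tag{4}$$

Let $C$ be the semialgebraic set of $x\in W$ that satisfy (3) for some $\nu$. The function $f$ is constant along any semialgebraic path in $C$ that stays in one stratum and one level set of $\rho$. By (S2), $f$ takes finitely many values on each set $C\cap\{\rho=r\}$. For small $r$, these values are given by finitely many bounded continuous semialgebraic functions $f_l(r)$. Choose a rational $\theta\in(0,1)$ with $f_l(r)-f_l(0^+)=o(r^\theta)$ for all $l$.

Suppose no $r_1$ works for this $\theta$. By semialgebraic choice and (S2), for small $r>0$ there is a $C^1$ curve of solutions $(x(r),\nu(r))$ of (3) with $\rho(x(r))=r$ and $\nu(r)\ge\theta r^{\theta-1}$. We may assume that $x(r)$ stays in one stratum and that $f(x(r))=f_l(r)$ for one $l$. Then (3) gives

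$$f_l'(r)=-\nu(r)\le-\theta r^{\theta-1}.$$

Hence $f_l(0^+)-f_l(r)\ge r^\theta$, a contradiction. This proves the claim.

*Step 4: the objective.* Put $\Phi=g+e+\lambda\rho^\theta$, with $\lambda\ge1$ so large that $\Phi>2$ wherever $\rho\ge r_1$. Since $\liminf_{x\to\bar x}\Phi=0$, there is $\hat x\in X$ with $\Phi(\hat x)<1$. Let $T=1+\kappa|x-\hat x|^2$, with $\kappa>0$ so small that $T\le2$ on $X$. Take

$$H(x,y)=\min\{Q(y)+e(x)+\lambda\rho(x)^\theta,\ T(x)\}.$$

Then $H$ is continuous and $F^+=\min\{\Phi,T\}$.

If $\Phi(x)\ge T(x)$, then $x\ne\hat x$, and a leader with $x_i\ne\hat x_i$ gains by moving to $\hat x_i$. If $\Phi(x)<T(x)$, then $\rho(x)<r_1$ and $x\in W$, and $F^+=f+\lambda\rho^\theta$ near $x$. At an equilibrium, the leaders' first-order conditions would give (3) with $\nu=\lambda\theta\rho(x)^{\theta-1}$. This satisfies (4), contrary to Step 3. ∎

The objective above is not Lipschitz. For affine followers, smooth objectives already force continuity. Recall that if $X$ is a polytope and the followers solve an affine variational inequality, with constraints jointly affine in $(x,y)$, then $\Gamma$ is a finite union of polyhedra [14].

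**Proposition 3.6 (Affine followers).** If $\Gamma$ is a finite union of polytopes, then $\mathcal S$ guarantees equilibria for smooth objectives if and only if it is continuous.

*Proof.* Only necessity is in question. Fix $\bar x$ and $\bar y\in\mathcal S(\bar x)$, and let $g(x)$ be the $\ell_\infty$-distance from $\bar y$ to $\mathcal S(x)$. It is the minimum of finitely many linear programming value functions, each continuous on its closed domain. So $g$ has finitely many cluster values at $\bar x$.

By Proposition 3.1, $g$ is separately continuous. Moving one leader at a time shows that $g$ maps each convex product neighbourhood of $\bar x$ onto an interval. Its cluster values at $\bar x$ therefore form an interval, which must be $\{0\}$. This excludes (1). ∎

### C. Pessimistic leaders with Lipschitz objectives

We now construct discontinuous followers that guarantee equilibria. Let $X_i=[0,1]^{m_i}$. Write $x=(z,\zeta)$, where $z$ consists of the coordinates specified below and $\zeta$ of any remaining ones.

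- If $N\ge3$, let $z_1,z_2,z_3$ belong to three different leaders, and put
$$D(z)=2|z_3-z_1-z_2|,\qquad\gamma(t)=(t,1-t,1).$$
- If $N=2$ and $m_1,m_2\ge2$, let $z_1,z_2$ belong to leader 1 and $z_3,z_4$ to leader 2, and put
$$D(z)=2|z_3-z_1|+2|z_4-z_2|,\qquad\gamma(t)=(t,1-t,t,1-t).$$

A single follower solves the convex problem

$$\min_{y\in[0,1]}\ \bigl(\max\{0,\ (z_1+z_2)y-z_1-D(z)\}\bigr)^2.\tag{5}$$

Its feasible set is constant and its gradient in $y$ is continuous in $(x,y)$, as assumed in [1]. Its solution set is $\mathcal S(x)=[0,s(z)]$, where

$$s(z)=\max\{y\in[0,1]:(z_1+z_2)y\le z_1+D(z)\}.$$

The function $s$ is continuous where $z_1+z_2>0$. It equals $1$ near any $z\ne0$ with $z_1=z_2=0$, since $D(z)>0$ there. Finally, $s(0)=1$, while $s(r\gamma(t))=t$ for $0<r\le1$ and $t\in[0,1]$. So the discontinuity set of $\mathcal S$ is exactly $\{z=0\}$.

**Proposition 3.7.** The follower (5) guarantees equilibria for Lipschitz objectives. However, $\mathrm P^{\rm pes}$ has no solution if $H$ is strictly increasing in every variable.

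*Proof.* For strictly increasing $H$, we have $F^+>H(0,0)$ everywhere, while $F^+(r\gamma(0),0)\to H(0,0)$ as $r\downarrow0$. This proves the second statement.

Now let $H$ be $L$-Lipschitz in the $\ell_1$-norm on $X\times[0,1]$, and put

$$\Psi(z,\zeta,t)=\max_{0\le y\le t}H(z,\zeta,y).$$

This function is continuous and $L$-Lipschitz in $z$, and $F^+(x)=\Psi(x,s(z))$. We may assume that $\mu=\inf F^+$ is not attained, since a minimizer is an equilibrium.

The set $\{x:s(z)=1\}$ is compact, and the restriction of $F^+$ to it is continuous. So for some $c>0$,

$$F^+\ge\mu+2c\quad\text{wherever }s(z)=1.\tag{6}$$

A minimizing sequence can accumulate only on $\{z=0\}$. Hence $\Psi(0,\zeta^*,t^*)=\mu$ for some $\zeta^*$ and $t^*$.

Fix $r\in(0,1]$ with $5Lr\le c$, and let $(u,\bar\zeta)$ solve

$$\min_{t\in[0,1],\ \zeta}\ \Psi(r\gamma(t),\zeta,t)-ct.\tag{7}$$

We show that $\bar x=(r\gamma(u),\bar\zeta)$ is an equilibrium. Since $\|\gamma(t^*)\|_1=2$, comparison with $(t^*,\zeta^*)$ gives

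$$F^+(\bar x)\le\mu+2Lr+c<\mu+2c.$$

Let one leader deviate, producing $x'=(z',\zeta')$ with $z'=r\gamma(u)+v$. In both constructions $D(z')=2\|v\|_1$. Put $t=s(z')$. If $t=1$, the deviation is unprofitable by (6).

If $t<1$, the constraint defining $s$ is active, so $(r+v_1+v_2)t=ru+v_1+2\|v\|_1$. Therefore

$$r(t-u)=2\|v\|_1+(1-t)v_1-tv_2\ge\|v\|_1 .$$

It follows that $t\ge u$ and

$$\|z'-r\gamma(t)\|_1\le\|v\|_1+4r(t-u)\le5r(t-u).$$

Optimality in (7) now gives

$$F^+(x')\ge\Psi(r\gamma(t),\zeta',t)-5Lr(t-u)\ge F^+(\bar x)+(c-5Lr)(t-u)\ge F^+(\bar x).\qquad∎$$

*Remark 3.1.* At $\bar x$, no leader acting alone can shrink the set of follower equilibria. That kinks can sustain many equilibria is known from multi-leader Cournot models [15]. The linear term in (7) is in the spirit of Ekeland's principle [16].

To see that these discontinuity sets cannot have larger dimension, we study the optimal value of one leader. For $N\ge2$, a leader $i$ and a continuous function $Q$, put

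$$v_Q(w)=\inf_{x_i\in X_i}\ \max_{y\in\mathcal S(x_i,w)}Q(x_i,w,y).$$

This function is bounded and upper semicontinuous.

**Lemma 3.8.** Suppose $\mathcal S$ guarantees equilibria for smooth objectives, and let $Q$ be smooth. If $v_Q$ has finitely many cluster values at $\bar w$, then it is continuous at $\bar w$.

*Proof.* Suppose not. Choose $a<b<v_Q(\bar w)$ with $a$ above every cluster value other than $v_Q(\bar w)$. There is $r>0$ such that $v_Q(w)\notin[a,b]$ whenever $|w-\bar w|<r$. Moreover, points with $v_Q<a$ accumulate at $\bar w$.

The set $U=\{x:\max_{y\in\mathcal S(x)}Q(x,y)<a\}$ is open and is not all of $X$. Let $\Sigma$ be the compact set of profiles $(x_i,w)$ at which $x_i$ maximizes $\operatorname{dist}((\cdot,w),X\setminus U)$. It contains a point above every $w$. If $v_Q(w)<a$, all its points above $w$ lie in $U$. Let $\omega$ be a Whitney function for $\Sigma$.

Put $\lambda=3N/r^2$. Choose $\hat w$ with $v_Q(\hat w)<a$, so close to $\bar w$ that $\lambda\bigl||w-\hat w|^2-|w-\bar w|^2\bigr|\le1$ on $X^{-i}$. Define $H$ by (2) with

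$$A=\omega+\lambda|w-\bar w|^2,\qquad T=2+\lambda|w-\hat w|^2,\qquad\chi=\psi\circ Q.$$

Here $\psi:\mathbb R\to[0,1]$ is smooth, equal to $0$ below $a$ and to $1$ above $b$. We have

$$\lambda|w-\bar w|^2\le A\le F^+\le T\le\lambda|w-\bar w|^2+3.$$

Let $x=(x_i,w)$ be an equilibrium. Each leader $j\ne i$ could move to $\bar w_j$, so $\lambda|x_j-\bar w_j|^2\le3$. Hence $|w-\bar w|<r$, and two cases remain.

If $v_Q(w)>b$, then $F^+(x)=T(x)$ and $w\ne\hat w$. Some leader $j\ne i$ gains by moving to $\hat w_j$.

If $v_Q(w)<a$, leader $i$ can obtain $\lambda|w-\bar w|^2$ by moving into $\Sigma$. Thus $x\in\Sigma\cap U$, so $F^+=A$ near $x$ and $\nabla\omega(x)=0$. Since $w\ne\bar w$, some leader $j\ne i$ gains by a small step towards $\bar w_j$.

So $H$ has no equilibrium, a contradiction. ∎

**Theorem 3.9 (Size of the discontinuity set).** Let $\mathcal S$ be semialgebraic, with discontinuity set $Z$, and suppose it guarantees equilibria for smooth objectives.

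1. If $N=1$, or if $N=2$ and $\min\{m_1,m_2\}=1$, then $Z=\emptyset$.
2. If $N=2$ and $m_1,m_2\ge2$, then $\dim Z\le n-4$.
3. If $N\ge3$, then $\dim Z\le n-3$.

For every choice of dimensions in cases 2 and 3, the bound is attained on unit cubes by a single convex follower that guarantees equilibria for all Lipschitz objectives.

*Proof.* Attainment follows from Proposition 3.7, and the case $N=1$ from Proposition 3.1. Let $N\ge2$, and let $Z^{-i}$ be the projection of $Z$ to $X^{-i}$. We first prove that

$$\dim Z^{-i}\le n-m_i-2\qquad\text{for every }i.\tag{8}$$

Let $Q$ be a polynomial. The graph $\Lambda$ of $v_Q$ is semialgebraic of dimension $n-m_i$. By (S1), $\operatorname{cl}\Lambda\setminus\Lambda$ has dimension at most $n-m_i-1$. By Lemma 3.8, its fibre above each discontinuity of $v_Q$ is infinite, and hence one-dimensional. So the discontinuity set of $v_Q$ has dimension at most $n-m_i-2$.

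Next let $\bar x=(\bar x_i,\bar w)\in Z$, with $\bar y$, $c$ and $x^k=(x_i^k,w^k)$ as in (1). By Proposition 3.1, the function

$$Q_0(x,y)=\operatorname{dist}(\bar y,\mathcal S(x_i,\bar w))-|y-\bar y|$$

is continuous. It satisfies $v_{Q_0}(\bar w)=0$ and $\limsup_kv_{Q_0}(w^k)\le-c$. Approximate $Q_0$ on $\Gamma$ within $c/4$ by a polynomial $Q$ with rational coefficients. Then $v_Q$ is also discontinuous at $\bar w$. Thus $Z^{-i}$ is covered by countably many semialgebraic sets of dimension at most $n-m_i-2$, which proves (8).

For $N=2$ we have $Z\subset Z^{-2}\times Z^{-1}$, where the factors have dimensions at most $m_1-2$ and $m_2-2$. This gives cases 1 and 2.

For case 3, suppose $Z$ contains a $C^1$ manifold of dimension at least $n-2$, and fix one of its tangent spaces. By (8), the projection that deletes $x_i$ has rank at most $n-m_i-2$ on this space. Its kernel there has dimension at least $m_i$, so the space contains all directions of leader $i$. As this holds for every $i$, the tangent space is $\mathbb R^n$. The rank is then $n-m_i$, a contradiction. ∎

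*Remark 3.2.* Semialgebraicity cannot be dropped from Theorem 3.5, or from the two-leader part of Theorem 3.9(1). Let $N\ge2$ and $X=[0,1]^n$. Take a smooth $\beta:\mathbb R^n\to[0,1]$ with maximum $1$ and support in $[2,3]^n$, and put

$$s(x)=1-\sum_{k\ge1}\beta(4^kx),\qquad\mathcal S(x)=[0,s(x)].$$

This map has compact graph and is discontinuous exactly at $0$.

Let $H$ be continuous, and suppose $\inf F^+$ is not attained. On the compact set $B=\{s=1\}$, the function $F^+$ has a minimum, which exceeds this infimum. So some cube $C_k=4^{-k}[2,3]^n$ satisfies $\min_{C_k}F^+<\min_BF^+$. A unilateral deviation from $C_k$ leaves some coordinate unchanged, so it ends in $C_k\cup B$. Any minimizer over $C_k$ is therefore an equilibrium.

### D. Revisiting the examples

Proportional sharing is multi-valued at only one profile. It is not separately continuous there, because a sole bidder receives the whole capacity. By Proposition 3.1, the guarantee of [1] is lost as soon as one user gives positive weight to the worst case. On the other hand, every division at $x=0$ is a limit of unique divisions, so $\Gamma_0=\Gamma$. By Theorem 3.4, approximate equilibria exist for every mixture of optimists and pessimists.

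For the buyer, the split purchases $0<y<1$ at a tie are not limits of unique responses. Either supplier can always create a tie, so $R_1=R_2=[0,1]$. With one optimistic and one pessimistic supplier, Theorem 3.4 gives a smooth quasi-potential game that has no $\varepsilon$-equilibrium for small $\varepsilon$.

## IV. Conclusions

Unanimous optimism is the only choice of weights under which quasi-potential games need no condition on the followers beyond nonempty values and a compact graph. With unequal weights, the exact condition is single-valuedness. With pessimistic leaders, semialgebraic followers and continuous objectives, it is continuity. For Lipschitz objectives, pessimistic leaders can tolerate semialgebraic discontinuities that a single leader cannot, up to the dimensions in Theorem 3.9.

That theorem gives the largest possible dimension, but it does not decide which discontinuous maps of that size guarantee equilibria. This question remains open. So do the characterizations for pessimistic leaders with non-semialgebraic followers, and for a common weight strictly between $0$ and $1$.
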